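# A Short Proof of the Delage–Ye Theorem on Data-Driven Optimization under Moment Uncertainty

Claude

*Autonomous unpublished manuscript*

Delage and Ye (2010) showed that a distributionally robust program built from a sample mean and covariance matrix can be solved in polynomial time, and that its value bounds the true expected cost with high probability. Their theorem concerns compact convex decision and support sets given by separation oracles, and costs that are convex in the decision and piecewise concave in the random vector. We give a short proof of both conclusions, with the original constants. The algorithm uses no duality and no finite reformulation, since one tangent inequality supplies its cuts. The confidence region comes from one scalar supermartingale and requires no analysis of extreme eigenvalues. The only outside results needed are the volume estimate for a half-ellipsoid and Hoeffding's lemma. Running time is measured in real arithmetic, given inner and outer radii for the sets and a bound on the costs. As in the original, the parameters of the distributional set must be well defined and are treated as input.

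*Subject classifications:* Programming: stochastic. Statistics: estimation.

## 1. Introduction

Suppose that a decision $x\in\mathcal X\subset\mathbb R^n$ incurs a cost $h(x,\xi)$, and that the distribution of the random vector $\xi\in\mathbb R^m$ is unknown. Following Scarf (1958), one can protect the decision against a whole set $\mathcal D$ of distributions by solving

$$
\text{(DRSP)}\qquad \underset{x\in\mathcal X}{\text{minimize}}\quad \Psi(x):=\sup_{F\in\mathcal D}\mathbb E_F[h(x,\xi)].
$$

This model is useful when it can be solved efficiently and when $\mathcal D$ is likely to contain the true distribution. Theorem 3 of Delage and Ye (2010) establishes both properties for a set built from the support, the sample mean and the sample covariance matrix. It combines their complexity result (Proposition 2) with their confidence region (Theorem 2 and Corollaries 3 and 4), and it is the theorem that we prove here.

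The original complexity argument dualizes the moment problem using the conic duality theory of Shapiro (2001). It then simplifies the dual, shows that the dual optimum is attained, and applies the ellipsoid method to the resulting semi-infinite program. Later work replaced the moment problem by a finite convex program with perspective functions. Han et al. (2015) obtain such a program by merging atoms after applying the Richter–Rogosinski theorem. Zhen et al. (2021) obtain it from convex duality and extend it to conic moment constraints. We use the variables of these programs, namely the mass and first moment assigned to each piece of the cost. Cutting off decisions with nearly worst-case distributions is also an established idea, found for instance in Mehrotra and Papp (2014) and Tian and Zeng (2026).

The original statistical argument cites a bound of Shawe-Taylor and Cristianini (2003) for the mean. It treats the two extreme eigenvalues of the normalized second moment matrix separately, using the inequality of McDiarmid (1998), and it invokes the resulting confidence region twice in order to replace an unknown radius by an estimate. Other confidence regions, with different constants, have been derived from the noncommutative Khintchine inequality (So 2011) and from the matrix Hoeffding inequality (Coppens and Patrinos 2021). We keep the normalization and the radius inequality of Delage and Ye. From Shawe-Taylor and Cristianini we take the idea of treating a second moment matrix as a Euclidean vector.

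Our contribution is a simplification of each half of the proof. In Section 2, we run the ellipsoid method on the first moments of a distribution split into pieces, and compare its cuts directly with arbitrary distributions. There is then no dual problem, no reduction to discrete distributions, no perspective function and no attainment question. In Section 3, a single supermartingale bounds both sample moments, and the rest is deterministic algebra on one event. The main result is Theorem 2 in Section 3.4. It recovers the original theorem, under the conventions on problem size and well-defined parameters stated below, and it dispenses with one of the two original conditions on the sample size.

## 2. Solving the Robust Program without Duality

Given a convex set $\mathcal S\subset\mathbb R^m$, a point $\mu_0\in\mathcal S$, a matrix $\Sigma_0\succ0$, and numbers $\gamma_1>0$ and $\gamma_2\ge1$, let $\mathcal D=\mathcal D(\mathcal S,\mu_0,\Sigma_0,\gamma_1,\gamma_2)$ consist of the distributions $F$ on $\mathcal S$ that satisfy

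$$
(\mathbb E_F[\xi]-\mu_0)^{\mathsf T}\Sigma_0^{-1}(\mathbb E_F[\xi]-\mu_0)\le\gamma_1, \tag{1a}
$$

$$
\mathbb E_F[(\xi-\mu_0)(\xi-\mu_0)^{\mathsf T}]\preceq\gamma_2\Sigma_0. \tag{1b}
$$

This set is convex. We will often use the fact that, for $B\succ0$, the Cauchy–Schwarz inequality gives

$$
e^{\mathsf T}B^{-1}e\le t\quad\Longleftrightarrow\quad ee^{\mathsf T}\preceq tB. \tag{2}
$$

**Assumption 1.** *The sets $\mathcal X$ and $\mathcal S$ are compact and convex. Each has a polynomial-time oracle that either accepts a point as a member or returns an affine function that is positive at the point and nonpositive on the set.*

**Assumption 2.** *The cost $h=\max_{1\le k\le K}h_k$ is convex in $x$, and each $h_k$ is real-valued and concave in $\xi$. At any point of $\mathcal X\times\mathcal S$, one can compute in polynomial time the value of each $h_k$, a supergradient of each $h_k$ in $\xi$, and a subgradient of $h$ in $x$.*

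These are Assumptions 1–4 of Delage and Ye, without their closedness condition. By repeating a piece if necessary, we take $K\ge2$.

A running time for sets given by oracles needs a notion of problem size. Delage and Ye leave this implicit in their appeal to Grötschel et al. (1981), whose convex bodies come with inner and outer radii. We make it explicit as follows.

**Size convention.** *A number $\Lambda\ge1$ is given such that $|h_k|\le\Lambda$ on $\mathcal X\times\mathcal S$, and each of $\mathcal X$ and $\mathcal S$ lies within distance $\Lambda$ of the origin and contains some ball of radius $1/\Lambda$.*¹ *The size of the problem includes $\ln\Lambda$. Time is counted in oracle calls and real arithmetic operations, including square roots.*

### 2.1. A Cutting Plane Lemma

We need one geometric fact (Grötschel et al. 1988, Chapter 3). If an ellipsoid in dimension $d$ is cut by a hyperplane through its center, then either half lies in an ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times as large, and that ellipsoid can be computed in $O(d^2)$ operations.

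The next lemma is the classical volume argument (Nemirovski and Yudin 1983). We state it so that the ellipsoids need only track a linear image of the feasible set.

**Lemma 1.** *Let $\mathcal Y$ be a convex subset of a real vector space, let $f:\mathcal Y\to[-\Lambda,\Lambda]$ be convex, and let $T$ be a linear map sending $\mathcal Y$ into a $d$-dimensional Euclidean affine space $\mathcal A$. Suppose that $T\mathcal Y$ lies in a known ball of $\mathcal A$ of radius $\rho$ and contains some ball of $\mathcal A$ of radius $r$. Suppose also that every query $w\in\mathcal A$ is answered with*

- *a value $v\in(-\infty,+\infty]$, and*
- *a closed half-space of $\mathcal A$ that has $w$ on its boundary and contains $Ty$ whenever $f(y)<v$.*

*Then, for $\epsilon\in(0,1)$, one can choose $O\big(d^2\ln(2\Lambda\rho/(r\epsilon))\big)$ queries so that the smallest value returned is at most $\inf f+\epsilon$.*

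*Proof:* Put $t=\epsilon/(2\Lambda)$. Starting from the known ball, repeatedly query the center of the current ellipsoid and enclose the half that is retained. After more than $2d(d+1)\ln(\rho/(tr))$ steps, the ellipsoid has less volume than a ball of radius $tr$.

Let $v^*$ be the smallest value returned. The last ellipsoid contains $Ty$ whenever $f(y)<v^*$. If $f(y_0)<v^*-\epsilon$ for some $y_0$, then $f\le f(y_0)+2\Lambda t<v^*$ throughout $(1-t)y_0+t\mathcal Y$. The image of this set contains a ball of radius $tr$, which is a contradiction. □

To specify the half-space, it suffices to give a vector $g$ such that $g^{\mathsf T}(Ty-w)<0$ whenever $f(y)<v$. If $g$ is orthogonal to $\mathcal A$, then no such $y$ exists and any half-space will do.

### 2.2. Complexity of Finding a Worst-Case Distribution

Fix $\theta\in(0,1]$ such that

$$
\theta^2(\xi-\mu_0)^{\mathsf T}\Sigma_0^{-1}(\xi-\mu_0)\le\min\{\gamma_1,\gamma_2\}\qquad\text{for all }\xi\in\mathcal S. \tag{3}
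$$

One can always take $\theta^2=\min\{1,\ \min\{\gamma_1,\gamma_2\}\lambda_{\min}(\Sigma_0)/(4\Lambda^2)\}$. In the data-driven problem, $\theta=1/\sqrt M$ will suffice, where $M$ is the sample size. For $\epsilon\in(0,1)$, write $L=\ln(K\Lambda/(\theta\epsilon))$.

**Proposition 1.** *Under Assumptions 1 and 2 and the size convention, for any $x\in\mathcal X$ one can find a distribution $G\in\mathcal D$ with at most $K$ atoms such that $\mathbb E_G[h(x,\xi)]\ge\Psi(x)-\epsilon$, in time polynomial in $n$, $m$, $K$ and $L$.*

*Proof:* Let $\mathcal Y$ be the convex set of tuples $y=(F_1,\dots,F_K)$ of nonnegative measures on $\mathcal S$ whose sum belongs to $\mathcal D$. Define

$$
f(y)=-\sum_k\int h_k(x,\xi)\,dF_k,\qquad Ty=\Big(\int dF_k,\ \int\xi\,dF_k\Big)_{k=1}^K .
$$

Both maps are linear, and $|f|\le\Lambda$. Any $F\in\mathcal D$ can be split according to the first index at which $h_k(x,\xi)$ is largest. Hence $\inf f\le-\Psi(x)$.

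We apply Lemma 1 in the space $\mathcal A$ of points $w=(p_k,z_k)_{k=1}^K$ with $\sum_kp_k=1$. When every $p_k$ is positive, put $\xi_k=z_k/p_k$, and let $G_w$ be the distribution that assigns mass $p_k$ to $\xi_k$.

*The two balls.* We have $\|Ty\|\le1+\Lambda\le 2\Lambda$, so we may take $\rho=2\Lambda$, with center at the point of $\mathcal A$ nearest the origin. By (2) and (3), every distribution on $\mu_0+\theta(\mathcal S-\mu_0)\subset\mathcal S$ belongs to $\mathcal D$. This contracted set contains a ball of radius $\theta/\Lambda$, with center $a$, say. If $w\in\mathcal A$ is within $r=\theta/(4K\Lambda^2)$ of $(1/K,a/K)_{k=1}^K$, then

$$
p_k\ge\frac1{2K},\qquad \|\xi_k-a\|=\frac{\|z_k-p_ka\|}{p_k}\le 2K\cdot2\Lambda r=\frac\theta\Lambda .
$$

Thus $G_w\in\mathcal D$, and $w$ is the image of the tuple formed by its $K$ weighted atoms.

*The cuts.* If some $p_j\le0$, answer the query $w$ with $v=+\infty$ and the half-space $\{w':p_j'\ge p_j\}$.

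Otherwise, we choose convex functions $\phi_1,\dots,\phi_K$ and take an affine tangent $\ell_k$ to $\phi_k$ at $\xi_k$. Thus $\ell_k\le\phi_k$ on $\mathcal S$ and $\ell_k(\xi_k)=\phi_k(\xi_k)$. Let $g$ list the coefficients of $\ell_1,\dots,\ell_K$. For every $y\in\mathcal Y$,

$$
g^{\mathsf T}(Ty-w)=\sum_k\int\ell_k\,dF_k-\sum_kp_k\ell_k(\xi_k)\ \le\ \sum_k\int\phi_k\,dF_k-\sum_kp_k\phi_k(\xi_k). \tag{4}
$$

It remains to make the right side negative whenever $f(y)<v$. Use the first of the following cases that applies, with $v=+\infty$ in the first three.

1. *Some $\xi_j$ lies outside $\mathcal S$.* Let $\phi_j$ be the affine function returned by the oracle, and let the other $\phi_k$ be zero. The right side of (4) is at most $-p_j\phi_j(\xi_j)<0$.

2. *$G_w$ violates (1a).* Then $e=\sum_kz_k-\mu_0$ has $s:=\|\Sigma_0^{-1/2}e\|>\sqrt{\gamma_1}$. Let every $\phi_k(\xi)$ equal $e^{\mathsf T}\Sigma_0^{-1}(\xi-\mu_0)$. The right side is at most $s\sqrt{\gamma_1}-s^2<0$.

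3. *$G_w$ violates (1b).* Symmetric Gaussian elimination finds $u$ with $\sum_kp_k(u^{\mathsf T}(\xi_k-\mu_0))^2>\gamma_2u^{\mathsf T}\Sigma_0u$. Let every $\phi_k(\xi)$ equal $(u^{\mathsf T}(\xi-\mu_0))^2$. The right side is negative because $\sum_kF_k$ satisfies (1b).

4. *$G_w$ belongs to $\mathcal D$.* Let $\phi_k=-h_k(x,\cdot)$ and $v=\sum_kp_k\phi_k(\xi_k)$. The right side equals $f(y)-v$.

Each answer takes polynomial time. By Lemma 1, within $O(K^2m^2L)$ queries some $w$ receives a value $v\le-\Psi(x)+\epsilon$. This value is finite, so it comes from the fourth case. Therefore $G_w\in\mathcal D$ and

$$
\mathbb E_{G_w}[h(x,\xi)]\ge\sum_kp_kh_k(x,\xi_k)=-v\ge\Psi(x)-\epsilon.\qquad\square
$$

### 2.3. Complexity of Finding a Robust Decision

**Proposition 2.** *Under Assumptions 1 and 2 and the size convention, one can find $\bar x\in\mathcal X$ and a number $v^*$ such that*

$$
v^*\le\Psi(\bar x)\le v^*+\epsilon\le\inf_{\mathcal X}\Psi+2\epsilon,
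$$

*in time polynomial in $n$, $m$, $K$ and $L$.*

*Proof:* Apply Lemma 1 with $\mathcal Y=\mathcal X$, with $T$ the identity, and with $f=\Psi$, which is convex as a supremum of convex functions. Answer a query $x\notin\mathcal X$ with $v=+\infty$ and the cut provided by the oracle. For $x\in\mathcal X$, compute $G$ as in Proposition 1 and return

$$
v=\mathbb E_G[h(x,\xi)],\qquad g=\mathbb E_G[\nabla_xh(x,\xi)],
$$

where $\nabla_xh$ denotes a subgradient. This answer is valid because $\Psi(y)\ge\mathbb E_G[h(y,\xi)]\ge v+g^{\mathsf T}(y-x)$ for all $y\in\mathcal X$. Moreover, $v\le\Psi(x)\le v+\epsilon$. After $O(n^2L)$ queries, let $\bar x$ be the one that received the smallest value $v^*$. □

**Remark 1.** The data-driven problem always has $\gamma_1>0$. Both propositions also hold for $\gamma_1=0$ when the inner ball of $\mathcal S$ is centered at $\mu_0$. One omits $\gamma_1$ from (3), adds the equation $\sum_kz_k=\mu_0$ to the definition of $\mathcal A$, and takes $a=\mu_0$. Constraint (1a) then holds automatically for every $G_w$, and the proofs are otherwise unchanged.

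## 3. Moment Uncertainty Estimated from Data

Let $\xi_1,\dots,\xi_M$ now denote independent samples from a distribution $F$ with mean $\mu$ and covariance matrix $\Sigma$. Write

$$
\hat\mu=\frac1M\sum_i\xi_i,\qquad \hat\Sigma=\frac1M\sum_i(\xi_i-\hat\mu)(\xi_i-\hat\mu)^{\mathsf T}.
$$

Fix $\delta\in(0,1)$. For $R\ge\sqrt m$, the constants of Delage and Ye are

$$
\alpha(R)=\frac{\sqrt{R^4-m}+R^2\sqrt{\ln(4/\delta)}}{\sqrt M},\qquad
\beta(R)=\frac{R^2\big(2+\sqrt{2\ln(2/\delta)}\big)^2}{M},\qquad
c=\frac{2+\sqrt{2\ln(4/\delta)}}{\sqrt M}.
$$

The functions $\alpha$ and $\beta$ are increasing, and

$$
\alpha(R)\le cR^2,\qquad \sqrt{\beta(R)}\le cR. \tag{5}
$$

### 3.1. A Tail Bound for Vector Averages

Hoeffding's lemma (Hoeffding 1963) states that a random variable $Z$ confined to an interval of length $D$ satisfies $\mathbb E[e^{\lambda Z}]\le\exp(\lambda\mathbb E[Z]+\lambda^2D^2/8)$ for every real $\lambda$. We apply it to a square-root potential that also appears in the minimax analysis of online linear optimization (Abernethy et al. 2008). For independent vectors, the resulting bound is a known consequence of McDiarmid's inequality. For related martingale inequalities, see Pinelis (1994).

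**Lemma 2.** *Let $X_1,\dots,X_M$ take values in a subset of diameter at most $D>0$ of a Euclidean space. Suppose that, conditionally on its predecessors, each $X_i$ has mean zero and expected squared norm at most $\sigma^2$. Then, for $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
\Big\|\frac1M\sum_iX_i\Big\|\le\frac{\sigma+D\sqrt{\ln(1/\eta)/2}}{\sqrt M}.
$$

*Proof:* For $0\le i\le M$, let

$$
Z_i=\sqrt{\|X_1+\dots+X_i\|^2+(M-i)\sigma^2}.
$$

Condition on $X_1,\dots,X_{i-1}$. Expanding the square shows that $Z_i^2$ has mean at most $Z_{i-1}^2$, so $Z_i$ has mean at most $Z_{i-1}$. Also, $Z_i$ is a 1-Lipschitz function of $X_i$, so it is confined to an interval of length $D$. Applying Hoeffding's lemma for each $i$ gives

$$
\mathbb E[e^{\lambda(Z_M-Z_0)}]\le e^{M\lambda^2D^2/8}\qquad(\lambda\ge0).
$$

Markov's inequality with $\lambda=4t/(MD^2)$ yields $\mathbb P(Z_M>Z_0+t)\le e^{-2t^2/(MD^2)}$. Since $Z_0=\sigma\sqrt M$ and $Z_M=\|\sum_iX_i\|$, the choice $t=D\sqrt{M\ln(1/\eta)/2}$ finishes the proof. □

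### 3.2. A Joint Confidence Region for the Two Moments

The following statement contains Theorem 2 of Delage and Ye.

**Theorem 1.** *Suppose that $\Sigma\succ0$ and that $\|\Sigma^{-1/2}(\xi-\mu)\|\le R$ almost surely. Then $R\ge\sqrt m$, and with probability greater than $1-\delta$,*

$$
(\hat\mu-\mu)^{\mathsf T}\Sigma^{-1}(\hat\mu-\mu)\le\beta(R), \tag{6a}
$$

$$
\big(1-\alpha(R)-\beta(R)\big)\Sigma\preceq\hat\Sigma\preceq\big(1+\alpha(R)\big)\Sigma. \tag{6b}
$$

*Proof:* The vectors $\zeta_i=\Sigma^{-1/2}(\xi_i-\mu)$ have mean zero and covariance matrix $I$, so $m=\mathbb E\|\zeta_i\|^2\le R^2$. Let $\bar\zeta$ be their average, and let $A$ be the average of the matrices $\zeta_i\zeta_i^{\mathsf T}$.

Lemma 2 with $X_i=\zeta_i$, $\sigma=R$ and $D=2R$ gives $\|\bar\zeta\|^2\le\beta(R)$, except with probability at most $\delta/2$. This is (6a).

Next take $X_i=\zeta_i\zeta_i^{\mathsf T}-I$, with the Frobenius norm. For vectors $a$ and $b$ of norm at most $R$,

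$$
\|aa^{\mathsf T}-bb^{\mathsf T}\|_{\mathrm F}^2=\|a\|^4+\|b\|^4-2(a^{\mathsf T}b)^2\le2R^4 .
$$

In addition, $\mathbb E\|X_i\|_{\mathrm F}^2=\mathbb E\|\zeta_i\|^4-m\le R^4-m$. Lemma 2 with $D=\sqrt2R^2$ therefore gives $\|A-I\|_{\mathrm F}\le\alpha(R)$, except with probability at most $\delta/4$.

When both bounds hold, we have $-\alpha(R)I\preceq A-I\preceq\alpha(R)I$ and $0\preceq\bar\zeta\bar\zeta^{\mathsf T}\preceq\beta(R)I$. Now (6b) follows from the identity $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=A-\bar\zeta\bar\zeta^{\mathsf T}$. □

### 3.3. Replacing the Unknown Radius by an Observed One

Suppose that $F$ is supported in the compact convex set $\mathcal S$. When $\hat\Sigma\succ0$, let

$$
\hat R=\max_{\xi\in\mathcal S}\|\hat\Sigma^{-1/2}(\xi-\hat\mu)\|,
$$

or let $\hat R$ be any upper bound on this maximum computed from the data.² Averaging the squared norm over the sample shows that $\hat R^2\ge m$. When $(\hat R^2+2)c<1$, put

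$$
\bar R=\frac{\hat R}{\sqrt{1-(\hat R^2+2)c}}\ \ge\hat R .
$$

**Lemma 3.** *Let $\Sigma\succ0$ and $R=\max_{\xi\in\mathcal S}\|\Sigma^{-1/2}(\xi-\mu)\|$. If (6a) and (6b) hold and $\bar R$ is defined, then $R\le\bar R$.*

*Proof:* By (6b), $\Sigma^{-1}\preceq(1+\alpha(R))\hat\Sigma^{-1}$. Writing $\xi-\mu=(\xi-\hat\mu)+(\hat\mu-\mu)$ and using (6a) and (5), we obtain

$$
R\le\hat R\sqrt{1+cR^2}+cR.
$$

Since $c<1$, it follows that $(1-2c)R^2\le(1-c)^2R^2\le\hat R^2(1+cR^2)$. This rearranges to $R^2\le\bar R^2$. □

### 3.4. The Data-Driven Guarantee

**Definition 1.** A sample is *admissible* if $\hat\Sigma\succ0$, $(\hat R^2+2)c<1$, and $\tau:=1-\alpha(\bar R)-\beta(\bar R)>0$. For an admissible sample, set

$$
\bar\gamma_1=\frac{\beta(\bar R)}\tau,\qquad \bar\gamma_2=\frac{1+\beta(\bar R)}\tau,\qquad
\hat{\mathcal D}=\mathcal D(\mathcal S,\hat\mu,\hat\Sigma,\bar\gamma_1,\bar\gamma_2).
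$$

Admissibility says only that these parameters are defined and positive. The original theorem needs this as well.³ Because $\hat R$ depends on the sample, the condition is an event, and the guarantee bounds the probability that it holds while the conclusion fails.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\xi_1,\dots,\xi_M$ be independent samples from a distribution $F$ on $\mathcal S$, and let $\Psi$ denote the objective of the DRSP over $\hat{\mathcal D}$.*

*(i) Given an admissible sample and its parameters, under the size convention, the DRSP can be solved to any precision $\epsilon\in(0,1)$ in time polynomial in $n$, $m$, $K$, $M$ and $\ln(\Lambda/\epsilon)$.*

*(ii) With probability greater than $1-\delta$, if the sample is admissible, then $F\in\hat{\mathcal D}$. In that case*

$$
\mathbb E_F[h(x,\xi)]\le\Psi(x)\qquad\text{for all }x\in\mathcal X,
$$

*and in particular for every optimal solution of the DRSP.*

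*Proof:* For (i), note that $\hat\mu\in\mathcal S$, that $\bar\gamma_2\ge1$, and that $0<\hat R^2/M\le\beta(\bar R)\le\min\{\bar\gamma_1,\bar\gamma_2\}$. Hence (3) holds with $\theta=1/\sqrt M$, and Proposition 2 applies with $\epsilon/2$ in place of $\epsilon$.

For (ii), if $\Sigma$ is singular, then $\hat\Sigma$ is almost surely singular and there is nothing to prove. Otherwise, take the nonrandom radius $R$ of Lemma 3. By Theorem 1, inequalities (6a) and (6b) hold with probability greater than $1-\delta$. Consider an admissible sample for which they hold.

By Lemma 3 and monotonicity, both inequalities remain true with $\bar R$ in place of $R$. Writing $e=\mu-\hat\mu$ and using (2), we get $ee^{\mathsf T}\preceq\beta(\bar R)\Sigma$ and $\Sigma\preceq\hat\Sigma/\tau$. Consequently,

$$
ee^{\mathsf T}\preceq\bar\gamma_1\hat\Sigma,\qquad
\mathbb E_F[(\xi-\hat\mu)(\xi-\hat\mu)^{\mathsf T}]=\Sigma+ee^{\mathsf T}\preceq\bar\gamma_2\hat\Sigma .
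$$

In view of (2), these are constraints (1a) and (1b) for $\hat{\mathcal D}$. □

To recover Theorem 3 of Delage and Ye, apply Theorem 2 with $\bar\delta=1-\sqrt{1-\delta}$ in place of $\delta$. The parameters $\bar\gamma_1$ and $\bar\gamma_2$ are then exactly those of their Definition 2, and the probability exceeds $1-\bar\delta>1-\delta$. Their Condition (17) requires $M$ to exceed two quantities. The first requirement is $(\hat R^2+2)c<1$, and the second is not needed. Their Corollaries 3 and 4 were obtained in the course of the proof, and their Corollary 5 is the case where $h$ does not depend on $x$.

**Remark 2.** Independence was used only to verify the hypotheses of Lemma 2. Suppose instead that each $\xi_i\in\mathcal S$ has conditional mean $\mu$ and conditional covariance matrix $\Sigma$ given the earlier observations. The same proof shows that part (ii) holds, with the same constants, for every $F$ on $\mathcal S$ with these two moments.

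## Endnotes

1. If $\mathcal X$ lies in a known affine subspace, as a simplex does, then the inner ball is taken in that subspace and the algorithm of Proposition 2 is run there.

2. Computing the exact maximum means maximizing a convex function, which is hard in general. Neither the original argument nor ours includes this step in the running time. Allowing an upper bound makes it unnecessary.

3. Their Condition (17) does not by itself imply $\tau>0$. Take $\mathcal S=[-1,1]$, a sample of $M=400$ points divided equally between the endpoints, and $\ln(4/\bar\delta)=8$. Then $\hat R=1$ and their condition holds. However, $c=0.3$, $\bar R^2=10$ and $\alpha(\bar R)>1$, so $\bar\gamma_1<0$ and the distributional set is empty. Positivity of $\tau$ must therefore be understood as part of their statement.
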